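\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\Gt}{\widetilde{\Gamma}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\sk}{\sigma_{\mathrm{ker}}}

\begin{document}
\title{Lookahead with Sparse Exploration Is Asymptotically Bayes-Optimal for Super-Level Set Estimation under Squared Exponential Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Asymptotically Optimal Super-Level Set Estimation}
\institute{}
\maketitle

\begin{abstract}
We study where to place noisy evaluations of a function in order to recover the region where it exceeds a threshold. The \textsc{RMILE} algorithm looks one step ahead and maximizes the expected volume that a Gaussian process certifies as above the threshold. We work on a cube of dimension $d\ge2$, with a squared exponential prior and Gaussian noise, and switch on the variance term of \textsc{RMILE} only in a suitable vanishing fraction of the rounds. We prove that the ratio of its Bayes misclassification risk to that of the optimal adaptive policy tends to one, and we compute this risk with its leading constant. If the truth is instead any fixed smooth function with a nonempty regular contour, the queries still converge to the optimal design, an explicit measure on the contour. Under the same prior, the Straddle heuristic with the same exploration is not asymptotically optimal, and \textsc{RMILE} with fixed constants loses an unbounded factor.
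\end{abstract}

\section{Introduction}

Safety analysis often requires the region $S=\{x\in\Omega\mid f(x)>t\}$ of a function $f$ whose evaluations are noisy and expensive. Zanette, Zhang and Kochenderfer \cite{ZZK} model $f$ by a Gaussian process (GP) and report, after $n$ queries, the \emph{certified set}
\begin{equation}
I_n=\{x\in\Omega\mid P(f(x)>t\mid \text{data})>\delta\}.
\end{equation}
Their algorithm, \textsc{RMILE}, picks the query that maximizes the expected volume of the next certified set, with a variance term as a safeguard. They prove that on a finite grid it visits every point infinitely often, and they find that it beats the Straddle heuristic in experiments. The guarantee comes from the safeguard alone. It leaves open whether looking one step ahead is a good way to spend a budget, and how much could be gained by planning further.

We answer this question for large budgets. The setting is a cube of dimension $d\ge2$, the squared exponential kernel used in \cite{ZZK}, and a fixed positive noise level. The variance term chooses at least $n/\log n$, but only $o(n)$, of the first $n$ queries. The lookahead chooses all the others.
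\begin{itemize}
\item If $f$ is drawn from the prior, this rule has $1+o(1)$ times the expected misclassification loss of the best adaptive policy, even one that knows the budget. Both losses are asymptotic to an explicit constant times $n^{-1/2}(\log n/\log\log n)^{(d-1)/2}$ (Theorem~\ref{thm:bayes}).
\item If $f$ is any fixed smooth function with a nonempty regular contour, and the noise is centered with bounded variance, the queries converge to an explicit measure on the contour. The credible band is asymptotically as narrow as under the best design chosen with knowledge of the contour (Theorem~\ref{thm:fixed}).
\item Under the prior, Straddle with the same exploration misses the optimal constant (Theorem~\ref{thm:straddle}). \textsc{RMILE} with fixed constants misses the optimal rate (Theorem~\ref{thm:const}).
\end{itemize}
The certified volume is not a convex function of the posterior, so an observation can lower it in expectation. This rules out the usual supermartingale arguments. We show instead that the lookahead eventually measures the reduction of a standard deviation integrated over the true contour. We then find the exact asymptotic minimum of this integral and prove that greedy steps attain it.

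\paragraph{Related work.}
The Straddle heuristic \cite{Bry05} led to confidence-based methods with sample complexity bounds \cite{Got13,Bog16,SJ19,Mas22}. A randomized version has expected loss $O(\sqrt{\gamma_n/n})$, where $\gamma_n$ is the maximal information gain and errors are weighted by $|f-t|$ \cite{Ina24}. Minimax rates for active boundary estimation were studied in \cite{CN08}. These results do not identify the leading constant of the Bayes risk, and they do not concern the lookahead of \cite{ZZK}.

That lookahead is related to active area and pattern search \cite{Ma14,Ma15} and to stepwise uncertainty reduction \cite{Bect12}. Several rules of the latter kind are known to be consistent \cite{BBG19}. In Bayesian optimization, a regret bound for a regularized one-step rule was obtained recently \cite{Tak26}. We know of no earlier publication proving that a one-step rule for GP level set estimation is asymptotically Bayes-optimal.

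Greedy construction of designs goes back to \cite{Wyn70}. The closest analysis to ours is that of Mussmann \cite{Mus26}, who bounds the approximation ratio of greedy A-optimal design by working with the reciprocal of the risk. Lemma~\ref{lem:greedy} is the analogue of that argument for an integrated standard deviation. The link between GP designs and polynomial approximation is discussed in \cite{GM16}, and limits of optimal polynomial designs are studied in \cite{BBLW}. Our counting of frequencies along the contour is in the spirit of Landau \cite{Lan67}.

Section~2 fixes the model. Section~3 describes the algorithm and relates it to variance reduction. Section~4 contains the optimality theorems, Section~5 the comparisons, and Section~6 the conclusions. All proofs are in Appendix~A.

\section{Preliminaries}

Let $\Omega=[-1,1]^d$ with $d\ge2$, and write $|\cdot|$ for the volume of a subset. The query $z_i\in\Omega$ returns $y_i=f(z_i)+\zeta_i$. The algorithm treats the noise $\zeta_i$ as independent $\mathcal N(0,\tau^2)$, where $\tau>0$.

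\subsection{Gaussian processes}

The prior has constant mean, which we take to be $0$ by shifting $f$ and $t$. Its kernel is
\[
k_0(x,x')=\sk^2\exp\Big(-\sum_{j=1}^d\frac{(x_j-x_j')^2}{2l_j^2}\Big),
\]
with reproducing kernel Hilbert space $\Hs$. A \emph{design} is a finite measure $\xi$ on $\Omega$. We define
\begin{equation}\label{eq:var}
Q_\xi(g)=\|g\|_\Hs^2+\tau^{-2}\!\int g^2\,d\xi,\qquad
\sigma_\xi(x)^{-2}=\min\{Q_\xi(g)\mid g(x)=1\}.
\end{equation}
Let $\xi_n$ be the counting measure of $z_1,\dots,z_n$, and put $Q_n=Q_{\xi_n}$. The posterior covariance $k_n$ is the reproducing kernel of $Q_n$, and $\sigma_n=\sigma_{\xi_n}$ is the posterior standard deviation. The posterior mean $\mu_n$ minimizes $\|g\|_\Hs^2+\tau^{-2}\sum_{i\le n}(y_i-g(z_i))^2$. A further query at $z$ gives
\begin{equation}\label{eq:update}
\mu_+=\mu_n+Ze,\qquad \sigma_+^2=\sigma_n^2-e^2,\qquad e=\frac{k_n(\cdot,z)}{\sqrt{\sigma_n^2(z)+\tau^2}},
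\end{equation}
where $Z$ is standard normal under the model. By \cite[Theorem 5]{Sri10}, uniformly over all sequences of queries,
\begin{equation}\label{eq:info}
\sum_{i\le n}\log\big(1+\sigma_{i-1}^2(z_i)/\tau^2\big)=O\big((\log n)^{d+1}\big).
\end{equation}

Set
\[
D=D_n=\frac{\log n}{\log\log n},\qquad w(x)=\exp\Big(-\sum_j\frac{x_j^2}{2l_j^2}\Big).
\]
At the precision of $n$ observations, the prior behaves like $w$ times the polynomials of total degree $D$.

\begin{lemma}\label{lem:poly}
Fix $\kappa>0$.
\begin{enumerate}
\item[(a)] For every $g\in\Hs$ there is a polynomial $p$ of degree at most $\kappa D$ with $\|g-wp\|_{C^2(\Omega)}\le n^{-\kappa/2+o(1)}\|g\|_\Hs$.
\item[(b)] Every polynomial $p$ of degree at most $\kappa D$ has $\|wp\|_\Hs\le n^{\kappa/2+o(1)}\|p\|_{C^0(\Omega)}$.
\end{enumerate}
\end{lemma}

\subsection{Framework and loss}

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Fix $\delta\in(1/2,1)$ and put $\beta=\Phi^{-1}(\delta)$. With $I_n^\lambda=\{\mu_n-\lambda\sigma_n>t\}$, the certified set is $I_n=I_n^\beta$. The loss of an estimate $I$ is
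\[
\Err(I)=\delta\,|I\setminus S|+(1-\delta)\,|S\setminus I|.
\]
The set $I_n$ minimizes the posterior expectation of this loss \cite[Lemma 1]{ZZK}. We call that minimum $R_n$. We write $U_n$ for the posterior expectation of the missing volume $|S|-|I_n|$.

A \emph{policy} chooses each query from the past data, possibly at random. When $f$ and the noise follow the model, the optimal risk is
\[
\mathrm{OPT}_n=\inf\E\,\Err(\widehat I).
\]
The infimum is over all policies with $n$ queries and all estimates $\widehat I$ based on their data.

\subsection{Notation and assumptions}

Let $\Gamma=\{x\in\Omega\mid f(x)=t\}$ be the contour. We call $f$ \emph{regular} if
\[
\Lambda_f(x):=\sum_{j=1}^d(1-x_j^2)\,(\partial_jf(x))^2>0\quad\text{for all }x\in\Gamma.
\]
This says that $t$ is a regular value of $f$ in the interior of the cube and on each face. Samples from the prior are almost surely regular, as we show in the proof of Theorem~\ref{thm:bayes}.

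Let $\omega$ be surface measure on $\Gamma$ divided by $\|\nabla f\|$. The \emph{width} of a design and the best width for a budget $n$ are
\[
W(\xi)=\int_\Gamma\sigma_\xi\,d\omega,\qquad W^*(n)=\inf\{W(\xi)\mid\xi(\Omega)\le n\}.
\]
To first order, the credible band around the contour has volume $2\beta W(\xi)$. We put
\[
W_n=W(\xi_n),\qquad s_n=\tau\sqrt{D_n^{d-1}/n}.
\]
The notation $\Ot(\cdot)$ hides a power of $\log n$. Ties between queries are broken by a fixed measurable rule that depends only on the function being optimized.

\section{Super-level set estimation by lookahead}

\subsection{RMILE with a schedule}

The gain of a query at $z$ is $G_n^\lambda(z)=\E|I_{n+1}^\lambda|-|I_n^\lambda|$, the expectation being over $Z$ in Eqn.~(\ref{eq:update}). It is continuous in $z$, by dominated convergence, because $e$ is a nonzero analytic function. \textsc{RMILE} with constants $(\epsilon,\gamma)$ maximizes
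\begin{equation}\label{eq:rmile}
\max\Big\{\E|I_{n+1}|-\big|\{\mu_n-\beta\sigma_n>t-\epsilon\}\big|,\ \gamma\sigma_n(z)\Big\}.
\end{equation}
We let the constants depend on the round. A \emph{schedule} is a deterministic set $\mathcal E\subset\mathbb N$ that contains at least $n/\log n$ of the first $n$ integers for all large $n$, but only $o(n)$ of them. An example is $\{\lceil\frac j2\log j\rceil\mid j\ge2\}$. We take $(\epsilon,\gamma)=(\infty,1)$ on $\mathcal E$ and $(0,-\infty)$ elsewhere, which gives Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{\textbf{Scheduled RMILE}}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} prior, threshold $t$, confidence $\delta$, schedule $\mathcal E$.
\FOR{$n=0,1,2,\dots$}
\IF{$n+1\in\mathcal E$}
\STATE Query a maximizer $z_{n+1}$ of $\sigma_n$ \quad (\emph{variance round})
\ELSE
\STATE Query a maximizer $z_{n+1}$ of $G_n^\beta$ \quad (\emph{lookahead round})
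\ENDIF
\STATE Update the GP and report $I_{n+1}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Effect of the variance rounds}

We call a history \emph{explored at time $n$} if at least $n/(2\log n)$ of its first $n$ queries maximized the current variance.

The next definition excludes nearly degenerate functions and exceptional noise. Fix integers $a\ge1$ and $r\ge5$, and let $T_\alpha$ be the tensor Chebyshev polynomials. Put $L=(\log n)^a$ and $j=\lceil\log_2n\rceil$. Round $n$ is \emph{good} if
\begin{enumerate}
\item[(G1)] $\|f\|_{C^r(\Omega)}\le L$, and $|f-t|+\Lambda_f\ge1/L$ on $\Omega$;
\item[(G2)] $\sum_{i\le2^j}|\zeta_i|\le2^{5j/4}$, and $\big|\sum_{i\le m}\zeta_iw(z_i)T_\alpha(z_i)\big|\le2^{3j/4}$ for all $m\le2^j$ and $|\alpha|\le j$.
\end{enumerate}
Suppose that, given the past and the current query, the noise has mean zero and variance bounded by a constant. Then the inequalities of Markov and Doob show that (G2) fails with probability $O(2^{-j/4})$, whatever the policy.

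\begin{lemma}\label{lem:explore}
Let $\bar\sigma_n=\sup\{\|g\|_{C^2}\mid Q_n(g)\le1\}$. The following hold uniformly over histories explored at time $n$.
\begin{enumerate}
\item[(a)] We have $\sigma_n^{-2}\le\sk^{-2}+n/\tau^2$. Both $\bar\sigma_n$ and $\|\sigma_n\|_{C^2}$ are $\Ot(n^{-1/2})$.
\item[(b)] If round $n$ is good, then $\|\mu_n-f\|_{C^2}=\Ot(D^{4-r})$. The hidden power of $\log n$ does not depend on $r$.
\end{enumerate}
\end{lemma}

\subsection{Connection to variance reduction on the contour}

It is observed in \cite[Lemma 3]{ZZK} that integrating the gain over all thresholds yields the reduction of the standard deviation over the whole domain. For a single threshold, the reduction that matters is the one on the contour,
\[
\Delta_n(z)=\int_\Gamma(\sigma_n-\sigma_+)\,d\omega .
\]

\begin{lemma}\label{lem:gain}
Fix $a$, and then fix $r$ sufficiently large. The following hold uniformly over histories that are explored at time $n$ and whose round $n$ is good.
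\begin{enumerate}
\item[(a)] $G_n^\lambda(z)=\lambda\Delta_n(z)+o(n^{-3/2})$, uniformly in $z\in\Omega$ and $|\lambda|\le\log n$.
\item[(b)] $R_n=\phi(\beta)W_n+o(n^{-1/2})$ and $U_n=\beta W_n+o(n^{-1/2})$.
\end{enumerate}
\end{lemma}
A query moves the boundary of $I_n$ by a random amount of order $\Ot(1/n)$, which has mean zero to first order. What remains is a smaller, systematic outward motion caused by the decrease of $\sigma_n$. The lookahead therefore acts greedily on the width, although it does not know $\Gamma$. From now on $r$ is as large as Lemma~\ref{lem:gain} requires.

\section{Asymptotic behavior on continuous domains}

We first determine the best width. Let $\chi_1,\dots,\chi_d$ be independent uniform signs. For $x\in\Gamma$ in the open cube, define
\begin{equation}\label{eq:c}
c(x)=\frac{\E_\chi\big|\sum_j\chi_j\sqrt{1-x_j^2}\;\partial_jf(x)\big|}{\pi^{d-1}(d-1)!\,\prod_j\sqrt{1-x_j^2}},\qquad
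A=\int_\Gamma c^{1/3}d\omega,\qquad \nu_f=\frac{c^{1/3}\,\omega}{A}.
\end{equation}
We set $A=0$ if $\Gamma$ is empty. The measure $D^{d-1}c\,\omega$ counts the degrees of freedom of the GP that can be resolved along the contour.

\begin{lemma}\label{lem:design}
Let $f\in C^\infty(\Omega)$ be regular, with $\Gamma\neq\emptyset$.
\begin{enumerate}
\item[(a)] Let $\psi\ge0$ be continuous, with compact support in the open cube. Uniformly over designs $\xi$ of mass at most $n$,
\[
s_n^2\int_\Gamma\psi\,c\,\sigma_\xi^{-2}\,d\omega\le\frac1n\int\psi\,d\xi+o(1).
\]
\item[(b)] $W^*(n)\sim A^{3/2}s_n$. If designs $\xi_n$ of mass $n$ satisfy $W(\xi_n)\sim W^*(n)$, then $\xi_n/n\to\nu_f$ weakly.
\end{enumerate}
\end{lemma}

Next we compare the algorithm with the best design for a larger budget.

\begin{lemma}\label{lem:greedy}
Fix $K\ge1$ and $\eta\in(0,1)$. Suppose that all rounds of Algorithm~\ref{alg} in $[\eta n,n]$ are good. Then either $W_n\le n^{-1/2}$ or
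\[
W_n^{-2}\ge\big(1-e^{-(1-\eta)/K}-o(1)\big)\,W^*(Kn)^{-2}.
\]
The $o(1)$ is uniform over such histories.
\end{lemma}
For $K=1$ this is a constant-factor guarantee. However, Lemma~\ref{lem:design} gives $W^*(Kn)^{-2}\sim KW^*(n)^{-2}$, and $K(1-e^{-1/K})\to1$ as $K\to\infty$. So the constant factor disappears. The resulting theorem does not assume that the prior or the noise model is correct.

\begin{theorem}\label{thm:fixed}
Let $f\in C^\infty(\Omega)$ be regular, with $\Gamma\ne\emptyset$. Suppose that, given the past and the current query, the noise has mean zero and variance bounded by a constant. Then Algorithm~\ref{alg} satisfies, almost surely,
\[
W_n\sim W^*(n)\sim A^{3/2}s_n,\qquad \xi_n/n\to\nu_f\ \text{weakly},\qquad \Err(I_n)\to0.
\]
\end{theorem}
The limit $\nu_f$ depends on none of $\delta$, $\tau$, $\sk$ and $l_j$. With respect to surface area, its density is $\|\nabla f\|^{-2/3}$ times a function of the position and the normal direction. The theorem does not claim that the credible band is calibrated when the model is wrong. When the model is right, the optimal width translates into the optimal loss. This is our main result.

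\begin{theorem}\label{thm:bayes}
Let $f$ be drawn from the prior, with independent $\mathcal N(0,\tau^2)$ noise. Then $0<\E A^{3/2}<\infty$, and Algorithm~\ref{alg} satisfies
\[
\E\,\Err(I_n)\sim\mathrm{OPT}_n\sim\phi(\beta)\,\E[A^{3/2}]\;\frac{\tau}{\sqrt n}\Big(\frac{\log n}{\log\log n}\Big)^{(d-1)/2}.
\]
Its expected certified volume is
\[
\E|I_n|=\E|S|-\big(\beta\,\E[A^{3/2}]+o(1)\big)s_n.
\]
No policy that maximizes the variance in the rounds of $\mathcal E$ exceeds this volume by more than $o(s_n)$.
\end{theorem}
The statement about the loss compares with all policies. The statement about the volume compares with policies that explore, since volume alone rewards leaving a certified region unexamined.

The sets $I_n^\lambda$ generate other familiar criteria, so these inherit the result.

\begin{corollary}\label{cor:sur}
Let $h$ be absolutely continuous, with $h(\pm\infty)=0$, $\int h>0$, and $|h'(u)|\le Ce^{-u^2/C}$ for some $C$. Theorems~\ref{thm:fixed} and~\ref{thm:bayes} remain true if the lookahead rounds instead minimize the expectation of $\int_\Omega h\big((\mu_{n+1}-t)/\sigma_{n+1}\big)dx$.
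\end{corollary}
In terms of the excursion probability $p=\Phi(u)$, this covers the integrands $p(1-p)$ and $\min(p,1-p)$, as well as the binary entropy of $p$.

\section{Comparison with existing techniques}

\subsection{The Straddle heuristic}

Straddle \cite{Bry05} maximizes $1.96\,\sigma_n-|\mu_n-t|$. We give it the same variance rounds and score it with the same set $I_n$. It makes the standard deviation constant along the contour, which is not the allocation that minimizes the misclassified volume. Put
\[
B=\omega(\Gamma)\Big(\int_\Gamma c\,d\omega\Big)^{1/2}.
\]
By H\"older's inequality $B\ge A^{3/2}$, with equality only if $c$ is $\omega$-almost everywhere constant.

\begin{theorem}\label{thm:straddle}
Replace the lookahead rounds of Algorithm~\ref{alg} by Straddle rounds.
\begin{enumerate}
\item[(a)] Under the assumptions of Theorem~\ref{thm:fixed}, almost surely $W_n/s_n\to B$ along a set of budgets of logarithmic density one.
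\item[(b)] Under the assumptions of Theorem~\ref{thm:bayes},
\[
\limsup_{n\to\infty}\frac{\E\,\Err(I_n)}{\mathrm{OPT}_n}\ge\frac{\E B}{\E A^{3/2}}>1.
\]
\end{enumerate}
\end{theorem}

\subsection{Fixed robustification constants}

If the constants in Eqn.~(\ref{eq:rmile}) stay fixed, the safeguard eventually chooses every query.

\begin{theorem}\label{thm:const}
Under the assumptions of Theorem~\ref{thm:bayes}, \textsc{RMILE} with fixed constants $\epsilon,\gamma\in(0,\infty)$ satisfies $\E\,\Err(I_n)/\mathrm{OPT}_n\to\infty$.
\end{theorem}

\section{Conclusions}

For the squared exponential prior on a cube with $d\ge2$, maximizing the expected certified volume one query at a time is asymptotically Bayes-optimal, once a sparse schedule of variance rounds is added. Planning further ahead cannot improve the leading term of the risk. The sampling rule reaches the optimal design for every smooth function with a nonempty regular contour, whether or not the prior describes it well.

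The results are asymptotic in a slowly growing parameter, $\log n/\log\log n$, and they do not predict performance at small budgets. We have not treated kernels of finite smoothness, or the lookahead without any variance rounds.

\section*{Appendix A: Technical Proofs}

Throughout, $n$ is large, and $C$ denotes a constant that may change from line to line.

\subsection*{Proof of Lemma \ref{lem:poly}}

The functions $\sk\,w(x)\,x^\alpha/(l^\alpha\sqrt{\alpha!})$, $\alpha\in\mathbb N_0^d$, form an orthonormal basis of $\Hs$ \cite{SHS06}. For $|\alpha|=k\ge1$ we have $(k/C)^k\le\alpha!\le k^k$. The corresponding basis function therefore has $C^2$ norm at most $C^kk^{-k/2}$.

Let $j=\lfloor\kappa D\rfloor$, so that $C^j=n^{o(1)}$ and $j^j=n^{\kappa+o(1)}$. Truncating the expansion of $g$ at degree $j$ gives (a).

For (b), the Chebyshev coefficients of $p$ are at most $2^d\|p\|_\infty$. Its monomial coefficients are then at most $C^j\|p\|_\infty$, and so $\|wp\|_\Hs\le C^jj^{j/2}\|p\|_\infty$. \qed

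\subsection*{Proof of Lemma \ref{lem:explore}}

(a) The first bound follows by taking $g=k_0(x,\cdot)/\sk^2$ in Eqn.~(\ref{eq:var}).

Variances decrease with time. Hence $\max\sigma_n^2$ is at most the average of $\sigma_{i-1}^2(z_i)$ over the rounds that maximized the variance. By Eqn.~(\ref{eq:info}), this average is $\Ot(1/n)$.

Let $Q_n(g)\le1$. Then $\|g\|_\Hs\le1$ and $\|g\|_\infty\le\max\sigma_n$. Lemma~\ref{lem:poly}(a) with $\kappa=4$ gives a polynomial $p$ with
\begin{equation}\label{eq:split}
\deg p\le4D,\qquad\|p\|_\infty=\Ot(n^{-1/2}),\qquad\|g-wp\|_{C^2}\le n^{-2+o(1)}.
\end{equation}
Markov's polynomial inequality $\|p\|_{C^2}\le C(1+\deg p)^4\|p\|_\infty$ now gives $\bar\sigma_n=\Ot(n^{-1/2})$.

Finally, $\sigma_n(x)$ is the $Q_n$-norm of $k_n(x,\cdot)$. The $x$-derivatives of $k_n(x,\cdot)$ of order at most two have $Q_n$-norm at most $\bar\sigma_n$. So the first derivatives of $\sigma_n$ are bounded by $\bar\sigma_n$, and the second derivatives by $\bar\sigma_n+2\bar\sigma_n^2/\sigma_n=\Ot(n^{-1/2})$.

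(b) By Jackson's theorem, $f/w$ can be approximated uniformly within $CLk^{-r}$ by a polynomial of degree $k$. Summing Markov's inequality over dyadic degrees shows that the $C^2$ error is at most $CLk^{4-r}$. Take $k=\lfloor D/2\rfloor$, and let $f_n$ be $w$ times this polynomial. Then
\[
\|f-f_n\|_{C^2}\le CLD^{4-r},\qquad \|f_n\|_\Hs\le n^{1/4+o(1)},
\]
the latter by Lemma~\ref{lem:poly}(b). For $Q_n(g)\le1$, the normal equations for $\mu_n$ give
\[
Q_n(\mu_n-f_n,g)=-\langle f_n,g\rangle_\Hs+\tau^{-2}\sum_{i\le n}(f-f_n)(z_i)g(z_i)+\tau^{-2}\sum_{i\le n}\zeta_ig(z_i).
\]
The first term is at most $n^{1/4+o(1)}$ in absolute value. The second is at most $C\sqrt n\,LD^{4-r}$, by Cauchy--Schwarz. For the third, use Eqn.~(\ref{eq:split}) and expand $p$ in Chebyshev polynomials; by (G2) it is $\Ot(n^{1/4})$.

Thus $Q_n(\mu_n-f_n)^{1/2}\le C\sqrt n\,LD^{4-r}$. Multiplying by $\bar\sigma_n$ bounds $\|\mu_n-f_n\|_{C^2}$, and (b) follows. \qed

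\subsection*{Proof of Lemma \ref{lem:gain}}

Put $\rho=D^{4-r}$. The powers of $\log n$ hidden below do not depend on $r$. We fix $r$ so large that each of the finitely many $\Ot(\rho)$ quantities that occur is $o(1)$.

\paragraph{Coordinates near the contour.}
On $\{|f-t|\le1/(2L)\}$ we have $\Lambda_f\ge1/(2L)$. On this set define the vector field
\[
X=\Lambda_f^{-1}\sum_j(1-x_j^2)\,\partial_jf\;\partial_j .
\]
It is tangent to every face of the cube, it satisfies $Xf=1$, and $\|X\|_{C^1}=\Ot(1)$. Its flow $\Psi$ therefore preserves $\Omega$, and $f(\Psi(x,v))=t+v$ for $x\in\Gamma$.

For $v_*\le1/(2L)$, the flow maps $\Gamma\times[-v_*,v_*]$ bijectively onto the band $\{|f-t|\le v_*\}$. In these coordinates the volume element is
\[
J(x,v)\,\omega(dx)\,dv,\qquad J(x,v)=\exp\int_0^v(\operatorname{div}X)(\Psi(x,u))\,du .
\]
Choose $v_*$ with $1/v_*=\Ot(1)$ such that $1/2\le J\le2$. Then $\partial_vJ=\Ot(1)$. Also $\omega(\Gamma)=\Ot(1)$, since the band has volume at most $2^d$.

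Fix $x\in\Gamma$, and regard all functions as functions of $v$ along the flow line through $x$. This increases $C^1$ and $C^2$ norms by a factor $\Ot(1)$.

\paragraph{Part (a).}
We have $Q_n(e)^{1/2}\le\sigma_n(z)/\tau$, so $\|e\|_{C^2}=\Ot(1/n)$. Lemma~\ref{lem:explore}(a) applies to $\sigma_+$ as well as to $\sigma_n$. Hence
\[
q:=\sigma_n-\sigma_+=\frac{e^2}{\sigma_n+\sigma_+}\quad\text{satisfies}\quad\|q\|_{C^1}=\Ot(n^{-3/2}).
\]
Let $g=\mu_n-\lambda\sigma_n-t$. By Lemma~\ref{lem:explore}, $g$ differs from $f-t$ by $\Ot(\rho)$ in $C^2$. After the query it becomes $g_+=g+Ze+\lambda q$.

Suppose that $|Z|\le\log n$. Outside the band, both $g$ and $g_+$ have the sign of $f-t$. On each flow line they are increasing and have unique roots $v$ and $v_+$, with $v=\Ot(\rho)$ and $v_+-v=\Ot(1/n)$. Taylor expansion gives
\[
0=g'(v)(v_+-v)+Ze(v)+\lambda q(v)+\Ot(n^{-2}).
\]
The volume gained on this flow line is therefore
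\[
\int_{v_+}^{v}J\,du=\frac{J(v)}{g'(v)}\big(Ze(v)+\lambda q(v)\big)+\Ot(n^{-2}).
\]
The root $v$ does not depend on $Z$, so the term in $Z$ has mean zero on $\{|Z|\le\log n\}$. Moreover $J(v)/g'(v)=1+\Ot(\rho)$ and $q(v)=q(0)+\Ot(\rho n^{-3/2})$. The event $|Z|>\log n$ contributes $o(n^{-2})$. Integrating over $\Gamma$ gives
\[
G_n^\lambda(z)=\lambda\Delta_n(z)+\Ot(\rho n^{-3/2}).
\]

\paragraph{Part (b).}
For $|\lambda|\le\log n$, let $v_\lambda=\Ot(\rho)$ be the root of $\mu_n-\lambda\sigma_n-t$ on a flow line. Then $\mu_n(v_\lambda)-\mu_n(v_0)=\lambda\sigma_n(v_\lambda)$. We also have $\mu_n'=1+\Ot(\rho)$, $J=1+\Ot(\rho)$ between these roots, and $\sigma_n(v_\lambda)=\sigma_n(x)+\Ot(\rho n^{-1/2})$. Hence
\[
|I_n^0|-|I_n^\lambda|=\lambda W_n+\Ot(\rho n^{-1/2}).
\]
Let $Z$ be an auxiliary standard normal variable. The posterior probability that a point lies in $S$ equals the probability that it lies in $I_n^Z$. The sets $I_n^\lambda$ are nested, and $|Z|>\log n$ again contributes $o(n^{-2})$. Thus, up to $o(n^{-1/2})$,
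\[
U_n=W_n\,\E(\beta-Z),\qquad R_n=W_n\,\E\big[\delta(Z-\beta)_++(1-\delta)(\beta-Z)_+\big].
\]
Since $\E(Z-\beta)_+=\phi(\beta)-\beta(1-\delta)$ and $\E(\beta-Z)_+=\phi(\beta)+\beta\delta$, these two expectations equal $\beta$ and $\phi(\beta)$. \qed

\subsection*{Proof of Lemma \ref{lem:design}}

\paragraph{Angular coordinates.}
Write $x=\cos\theta$ coordinatewise, with $\theta$ on the torus $(\mathbb R/2\pi\mathbb Z)^d$, and let $F(\theta)=f(\cos\theta)$. Since $\|\nabla F\|^2=\Lambda_f$, the set $\Gt=\{F=t\}$ is a compact smooth hypersurface. It is invariant under sign changes of the coordinates. We identify $\Gamma$ with $\Gt_+=\Gt\cap[0,\pi]^d$ and write $dS$ for surface measure on $\Gt$. By regularity, the part of $\Gt_+$ on the boundary of $[0,\pi]^d$ has measure zero. We have
\[
d\omega=\tilde\omega\,dS,\qquad\tilde\omega=\frac{\prod_j|\sin\theta_j|}{\|\nabla F\|}.
\]

Let $\mathcal B$ be the unit $\ell_1$ ball. Polynomials of degree at most $k$ correspond to trigonometric polynomials that are even in each variable and have frequencies in $k\mathcal B$.

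For $\vartheta\in\Gt$, let $T_\vartheta$ be the tangent space and $u$ the unit normal. Let $\mathcal B_\vartheta$ be the orthogonal projection of $\mathcal B$ onto $T_\vartheta$. The ball $\mathcal B$ has $2^d$ facets, with normals $\chi/\sqrt d$ and area $\sqrt d/(d-1)!$. Their projections cover $\mathcal B_\vartheta$ twice. Therefore
\[
b(\vartheta):=\frac{\operatorname{vol}_{d-1}(\mathcal B_\vartheta)}{(2\pi)^{d-1}}=\frac{\E_\chi|\langle u,\chi\rangle|}{\pi^{d-1}(d-1)!},\qquad c\,d\omega=b\,dS .
\]
The function $b$ is continuous and positive. In particular $\int c\,d\omega$ and $A$ are finite.

\paragraph{Part (a).}
Fix $\eta>0$ and a point $\vartheta_0\in\Gt_+$ in $(0,\pi)^d$. We first construct a test profile.

Let $\eta'>0$ be small. For $k\in(1-2\eta')\mathcal B_{\vartheta_0}$, let $m(k)$ be the midpoint of the fiber of $(1-2\eta')\mathcal B$ over $k$. Let $H_0(u)$ be the average over $k$ of $\exp(\mathrm i\langle m(k),u\rangle)$. It is real because $m$ is odd. By Plancherel's theorem, the integral of $H_0^2$ over every hyperplane parallel to $T_{\vartheta_0}$ equals $(1-2\eta')^{1-d}/b(\vartheta_0)$.

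Multiply $H_0$ by the Fourier transform of a smooth even probability density supported in $\eta'\mathcal B$. This gives a real Schwartz function $H$ with $H(0)=1$, $|H|\le|H_0|$, and spectrum in $(1-\eta')\mathcal B$. Take $\eta'$ small enough. By continuity and the decay of $H$, all $\vartheta\in\Gt$ near $\vartheta_0$ then satisfy
\begin{equation}\label{eq:radon}
b(\vartheta)\int_{\Pi}H^2\le1+\eta\quad\text{for every hyperplane $\Pi$ parallel to }T_\vartheta .
\end{equation}
By a partition of unity, it suffices to prove (a), with a factor $1+\eta$ on the right, for $\psi$ supported in such a neighborhood. Pieces of $\psi$ supported away from $\Gamma$ are trivial, and $\eta$ is sent to $0$ at the end.

For $x=\cos\vartheta\in\Gamma\cap\operatorname{supp}\psi$, define
\[
p_x(\cos\theta)=\sum_{\chi\in\{\pm1\}^d}\ \sum_{k\in\mathbb Z^d}H\big(D(\chi\theta+2\pi k-\vartheta)\big),
\]
where $\chi\theta$ is the coordinatewise product. By Poisson summation, $p_x$ is a polynomial of degree at most $(1-\eta')D$. For $\theta\in[0,\pi]^d$, every point $\chi\theta+2\pi k$ other than the term $\chi=(1,\dots,1)$, $k=0$ lies outside $(0,\pi)^d$. Hence, uniformly,
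\[
p_x(\cos\theta)=H(D(\theta-\vartheta))+O(D^{-d}).
\]
Let $g_x=wp_x/(w(x)p_x(x))$. Lemma~\ref{lem:poly}(b) gives $s_n^2\|g_x\|_\Hs^2=o(1)$. Using $g_x$ in Eqn.~(\ref{eq:var}), we obtain
\[
s_n^2\int\psi c\,\sigma_\xi^{-2}d\omega\le o(1)+\frac1n\int M_n\,d\xi,\qquad M_n(z)=D^{d-1}\!\int_{\Gt_+}\!\psi\,b\,g_x(z)^2\,dS(\vartheta).
\]

It remains to show that $\sup_z[M_n(z)-(1+\eta)\psi(z)]\le o(1)$. Consider any convergent sequence $z_n=\cos\theta_n$, with $\theta_n\to\theta$. If $D\cdot\operatorname{dist}(\theta_n,\Gt_+\cap\operatorname{supp}\psi)\to\infty$, then $M_n(z_n)\to0$ by the decay of $H$. Otherwise, along a subsequence, the surfaces $D(\theta_n-\Gt)$ converge locally to a hyperplane $\Pi$ parallel to $T_\theta$. Dominated convergence then gives
\[
M_n(z_n)\to\psi(\cos\theta)\,b(\theta)\int_\Pi H^2 .
\]
Eqn.~(\ref{eq:radon}) completes the proof of (a).

\paragraph{Part (b), lower bound and limit design.}
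H\"older's inequality and (a) give
\begin{equation}\label{eq:holder}
\Big(\int(\psi c)^{1/3}d\omega\Big)^3\le W(\xi)^2\int\psi c\,\sigma_\xi^{-2}d\omega\le\frac{W(\xi)^2}{s_n^2}\Big(\frac1n\int\psi\,d\xi+o(1)\Big).
\end{equation}
Letting $\psi$ increase to $1$ shows that $\liminf W^*(n)/s_n\ge A^{3/2}$.

Suppose that $W(\xi_n)\sim A^{3/2}s_n$, and let $\nu$ be a weak limit point of $\xi_n/n$. Eqn.~(\ref{eq:holder}) gives
\[
\int\psi\,d\nu\ge\Big(\int\psi^{1/3}d\nu_f\Big)^3 .
\]
By monotone convergence this extends to all continuous $\psi\ge0$ on $\Omega$. Take $\psi=1+\eta h$ with $h$ continuous, and let $\eta\to0$ from both sides. This gives $\int h\,d\nu=\int h\,d\nu_f$, so $\nu=\nu_f$.

\paragraph{Part (b), upper bound.}
Fix a small $\eta>0$. Let $\varrho$ be the probability density on $\Gt_+$ proportional to $(b\tilde\omega^2)^{1/3}+\eta$. Let $\xi$ have mass $(1-\eta)n$ distributed as $\varrho\,dS$, and mass $\eta n$ distributed uniformly in $\theta\in[0,\pi]^d$. Constants may now depend on $\eta$.

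Let $Q_\xi(g)\le1$. By Lemma~\ref{lem:poly}(a), $g=wp+o(n^{-1/2})$ uniformly, with $\deg p\le(1+\eta)D$. Hence $\int(wp)^2d\xi\le\tau^2+o(1)$. The trigonometric polynomial $P(\theta)=p(\cos\theta)$ has $O(D^d)$ frequencies. Because of the uniform part of $\xi$, its mean square is $O(1/n)$. By Cauchy--Schwarz and Bernstein's inequality,
\[
\|P\|_\infty=O(D^{1/2}s_n),\qquad\|\nabla P\|_\infty=O(D^{3/2}s_n).
\]

Fix $\vartheta\in\Gt_+$. Choose a real Schwartz function $H$ on $T_\vartheta$ whose Fourier transform takes values in $[0,1]$, equals $1$ on $(1+\eta)\mathcal B_\vartheta$, and vanishes outside $(1+2\eta)\mathcal B_\vartheta$. Then
\[
\int H^2\le(1+2\eta)^{d-1}b(\vartheta),\qquad P(\vartheta)=\int_{T_\vartheta}H(u)P(\vartheta+u/D)\,du .
\]
Near $\vartheta$, the surface $\Gt$ is a graph $\Upsilon(u)=\vartheta+u+O(\|u\|^2)$ over $T_\vartheta$. Restrict the last integral to $\|u\|\le\sqrt D$, and replace $\vartheta+u/D$ by $\Upsilon(u/D)$. The error is
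\[
O\big(D^{-1}\|P\|_\infty+D^{-2}\|\nabla P\|_\infty\big)=o(s_n).
\]
Let $N_\vartheta=\Upsilon(\{\|u\|\le D^{-1/2}\})$. Cauchy--Schwarz gives
\[
|P(\vartheta)|\le\Big(D^{d-1}\int H^2\cdot\int_{N_\vartheta}P^2dS\Big)^{1/2}+o(s_n).
\]
If $\vartheta\in(0,\pi)^d$, then $N_\vartheta$ eventually lies in $\Gt_+$, and $w$ and $\varrho$ are nearly constant on it. Taking the supremum over $g$, we get
\[
\limsup_{n\to\infty}\frac{\sigma_\xi(\cos\vartheta)^2}{s_n^2}\le\frac{(1+2\eta)^{d-1}\,b(\vartheta)}{(1-\eta)\,\varrho(\vartheta)}.
\]
Now run the same argument with one fixed radial $H$, whose transform is $1$ on the ball of radius $2$, and use $\int_{\Gt}P^2dS=2^d\int_{\Gt_+}P^2dS$. This gives $\sigma_\xi=O(s_n)$ uniformly on $\Gamma$, so the reverse Fatou lemma applies.

Since $A=\int_{\Gt_+}(b\tilde\omega^2)^{1/3}dS$, we have $\int_{\Gt_+}\sqrt{b/\varrho}\;\tilde\omega\,dS\le(A+\eta\int_{\Gt_+}dS)^{1/2}A$. Letting $\eta\to0$ gives $\limsup W^*(n)/s_n\le A^{3/2}$. \qed

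\subsection*{Proof of Lemma \ref{lem:greedy}}

Assume that $W_n>n^{-1/2}$. Let $N=Kn$ and $\eta n\le i<n$, and let $\xi$ be any design of mass at most $N$. The function $k_i(x,\cdot)/\sigma_i^2(x)$ equals $1$ at $x$, and $Q_i$ takes the value $\sigma_i(x)^{-2}$ on it. Using it in Eqn.~(\ref{eq:var}) gives
\[
\sigma_\xi(x)^{-2}\le\sigma_i(x)^{-2}+\frac{1}{\tau^2\sigma_i(x)^4}\int k_i(x,z)^2\,\xi(dz).
\]
By H\"older's inequality,
\[
\frac{W_i^3}{W(\xi)^2}\le\int\sigma_i^3\sigma_\xi^{-2}\,d\omega\le W_i+\frac N{\tau^2}\max_z\int\frac{k_i(x,z)^2}{\sigma_i(x)}\,\omega(dx).
\]
Since $\sigma_i-\sigma_+\ge e^2/(2\sigma_i)$, the last integral is at most $2(\tau^2+\bar\sigma_i^2)\Delta_i(z)$. Put $P_i=W_i^{-2}$ and $P^*=W^*(N)^{-2}$, so that $P_i\le P^*$. Optimizing over $\xi$, we obtain
\[
P^*-P_i\le(2+o(1))\,N\,W_i^{-3}\max_z\Delta_i(z).
\]

Suppose that round $i+1$ is a lookahead round. Lemma~\ref{lem:gain}(a) and $\beta>0$ give $\Delta_i(z_{i+1})\ge\max_z\Delta_i(z)-o(n^{-3/2})$. We have $W_{i+1}=W_i-\Delta_i(z_{i+1})$, and $W\mapsto W^{-2}$ is convex. Also $W_i^{-3}\le\sqrt n\,P^*$, because $W_i\ge W_n>n^{-1/2}$. Therefore
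\[
P_{i+1}-P_i\ge2W_i^{-3}\Delta_i(z_{i+1})\ge\frac{P^*-P_i}{N}-o(P^*/n).
\]
Variance rounds do not decrease $P_i$, and there are $(1-\eta-o(1))n$ lookahead rounds in the range. Iterating gives $P^*-P_n\le(e^{-(1-\eta)/K}+o(1))P^*$. \qed

\subsection*{Proof of Theorem \ref{thm:fixed}}

Condition (G1) holds for all large $n$, for any fixed $a$ and $r$. By the Borel--Cantelli lemma applied to the index $j$, so does (G2), almost surely.

We have $W_n\ge W^*(n)$, and $W^*(n)>n^{-1/2}$ for large $n$ by Lemma~\ref{lem:design}(b) and $d\ge2$. Lemmas~\ref{lem:design} and~\ref{lem:greedy} thus give
\[
\liminf_{n\to\infty}\frac{W^*(n)^2}{W_n^2}\ge K\big(1-e^{-(1-\eta)/K}\big).
\]
Let $K\to\infty$ and $\eta\to0$. This proves $W_n\sim W^*(n)$, and Lemma~\ref{lem:design}(b) gives the limit of $\xi_n/n$.

Finally, $\mu_n-\beta\sigma_n\to f$ uniformly by Lemma~\ref{lem:explore}, and $|\Gamma|=0$. Hence $\Err(I_n)\to0$. \qed

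\subsection*{Proof of Theorem \ref{thm:bayes}}

We use that $f$ is almost surely smooth and that each norm $\|f\|_{C^r}$ has Gaussian tails \cite{AW09}.

\paragraph{Step 1: bad rounds are rare.}
This is a quantitative form of Bulinskaya's lemma. Suppose that $|f-t|+\Lambda_f<v^3$ at some point $x$, where $v$ is small. Then each coordinate satisfies $1-x_j^2\le v$ or $|\partial_jf(x)|\le v$. Round the coordinates of the first kind to $\pm1$, and the remaining $k$ coordinates to a grid of mesh $v$.

We arrive at one of $O(v^{-k})$ points, at which $f-t$ and $k$ partial derivatives are all $O((1+\|f\|_{C^2})v)$. These $k+1$ variables are independent Gaussians with fixed variances. Moreover $\|f\|_{C^2}\le\log(1/v)$ outside an event of probability $O(v)$. A union bound gives
\[
P\Big(\min_\Omega(|f-t|+\Lambda_f)<v^3\Big)=O\big(v\log^{d+1}(1/v)\big).
\]
In particular, $f$ is almost surely regular. Let $\mathcal G_n$ be the event that all rounds in $[n/4,n]$ are good. For any fixed $a$ and $r$, and uniformly over policies,
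\[
P(\mathcal G_n^c)=O\big((\log n)^{-a/4}\big).
\]

\paragraph{Step 2: bad rounds contribute little.}
Let $V(v)=|\{|f-t|\le v\}|$. The joint density of $(f(x),f(x'))$ is at most $C/\|x-x'\|$, which is integrable because $d\ge2$. Hence $\E V(v)^2\le Cv^2$. Since $V(v)/(2v)\to\omega(\Gamma)$ almost surely as $v\to0$, Fatou's lemma gives $\E\,\omega(\Gamma)^2<\infty$.

If $I_n$ misclassifies $x$, then $|f(x)-t|\le|f(x)-\mu_n(x)|+\beta\sigma_n(x)$. For a policy that is explored at time $n$, both $R_n$ and $|U_n|$ are therefore at most
\[
\E[V(v_n)\mid\text{data}]+2^{d+1}\Phi(-\log n),
\]
where $v_n=\Ot(n^{-1/2})$ is a deterministic bound on $(\beta+\log n)\max\sigma_n$. So $R_n$ and $U_n$ have $L^2$ norm $\Ot(n^{-1/2})$, and the hidden power does not depend on $a$ or $r$.

Choose $a$ large, and then choose $r$ as in Lemma~\ref{lem:gain}. By Cauchy--Schwarz and Step~1, $\mathcal G_n^c$ contributes $o(n^{-1/2})$ to $\E R_n$ and $\E U_n$. Lemma~\ref{lem:gain}(b) then gives, uniformly over explored policies,
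\begin{equation}\label{eq:exp}
\E R_n=\phi(\beta)\,\E[W_n\mathbf 1_{\mathcal G_n}]+o(n^{-1/2}),\qquad\E U_n=\beta\,\E[W_n\mathbf 1_{\mathcal G_n}]+o(n^{-1/2}).
\end{equation}

\paragraph{Step 3: $W^*(n)/s_n$ is uniformly integrable.}
Split the torus into $\lceil D\rceil^d$ equal cubes. Let $\theta^1,\dots,\theta^{N_n}$ be the centers of those that meet $\Gt$. Put $\mathcal K(\theta)=D^d(1+D\|\theta\|)^{-2d}$, using the distance on the torus. If $N_n\ge1$, consider the design $\xi$ of mass $n$ whose density in $\theta$ is proportional to $\sum_k\mathcal K(\theta-\theta^k)$.

Let $Q_\xi(g)\le1$. By Lemma~\ref{lem:poly}(a), $g=wp+o(n^{-1/2})$ with $\deg p\le2D$. Then $P(\theta)=p(\cos\theta)$ satisfies
\[
\int\mathcal K(\theta-\theta^k)P(\theta)^2d\theta\le CN_n/n\quad\text{for each }k.
\]
Periodize $D^dH(D\,\cdot)$, where $H$ is a Schwartz function whose transform is $1$ on $2\mathcal B$. The resulting kernel reproduces $P$ and is bounded by $C\mathcal K$. By Cauchy--Schwarz, $P^2\le CN_n/n$ on each of the $N_n$ cubes. Hence, with a deterministic constant,
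\[
W^*(n)/s_n\le C\,\omega(\Gamma)\,\big(N_n/D^{d-1}\big)^{1/2}.
\]

If the cube centered at $\theta$ meets $\Gt$, then $x=\cos\theta$ satisfies $|f(x)-t|\le C\|f\|_{C^1}/D$. Write $f=f(x)k_0(\cdot,x)/\sk^2+f^\circ$, where $f^\circ$ is independent of $f(x)$ and $\E\|f^\circ\|_{C^1}\le C$. For large $D$, the inequality implies $|f(x)-t|\le C(1+\|f^\circ\|_{C^1})/D$. This has probability $O(1/D)$, so $\E N_n=O(D^{d-1})$.

Thus $W^*(n)/s_n$ is bounded by a fixed $L^2$ variable times a sequence bounded in $L^2$, and it is uniformly integrable. By Lemma~\ref{lem:design}(b), it converges to $A^{3/2}$ almost surely, and hence in $L^1$. In particular $\E A^{3/2}<\infty$. This expectation is positive, because $f-t$ changes sign with positive probability.

\paragraph{Step 4: conclusion.}
For Algorithm~\ref{alg}, Theorem~\ref{thm:fixed} applied conditionally on $f$ gives $W_n/s_n\to A^{3/2}$ almost surely. This also holds when $\Gamma=\emptyset$, as both sides vanish. Lemma~\ref{lem:greedy} with $K=1$ and $\eta=1/4$ gives $W_n\mathbf 1_{\mathcal G_n}\le n^{-1/2}+CW^*(n)$. By Step~3,
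\[
\E[W_n\mathbf 1_{\mathcal G_n}]\sim\E[A^{3/2}]\,s_n .
\]
Eqn.~(\ref{eq:exp}) now gives the stated asymptotics of $\E\,\Err(I_n)=\E R_n$ and of $\E|S|-\E|I_n|=\E U_n$.

Every explored policy has $W_n\ge W^*(n)$. By Eqn.~(\ref{eq:exp}) and Step~3, uniformly over such policies,
\[
\E R_n\ge\big(\phi(\beta)\E A^{3/2}-o(1)\big)s_n,\qquad\E U_n\ge\big(\beta\,\E A^{3/2}-o(1)\big)s_n .
\]
The second inequality is the claim about the certified volume.

Finally, take any policy with $n$ queries and any estimate $\widehat I$. Append $\lceil n/\log n\rceil$ variance rounds, and let $N$ be the total number of queries. The extended policy is explored at time $N$. Since $I_N$ minimizes the posterior loss, $\E\,\Err(\widehat I)\ge\E R_N$. As $s_N\sim s_n$, the first inequality gives the lower bound on $\mathrm{OPT}_n$. \qed

\subsection*{Proof of Corollary \ref{cor:sur}}

Since $h(u)=\int h'(\lambda)\mathbf 1\{u>\lambda\}\,d\lambda$, we have
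\[
\int_\Omega h\big((\mu_n-t)/\sigma_n\big)dx=\int h'(\lambda)\,|I_n^\lambda|\,d\lambda .
\]
The expected decrease of this quantity is $-\int h'(\lambda)G_n^\lambda(z)\,d\lambda$. The range $|\lambda|>\log n$ contributes $o(n^{-2})$. By Lemma~\ref{lem:gain}(a) and integration by parts, the expected decrease equals $(\int h)\,\Delta_n(z)+o(n^{-3/2})$ in good rounds. So the chosen query maximizes $\Delta_n$ up to $o(n^{-3/2})$. This is the only property of the lookahead rounds used above. \qed

\subsection*{Proof of Theorem \ref{thm:straddle}}

(a) As in Theorem~\ref{thm:fixed}, almost surely all late rounds are good, for $a=1$ and every $r$. Call a quantity \emph{negligible} if it is $O((\log n)^{-M})$ for every $M$. By Lemma~\ref{lem:explore}, $\|\mu_n-f\|_{C^2}$ is negligible. Put
\[
C_f=\int c\,d\omega,\qquad u_i=s_i^{-2}\max_\Gamma\sigma_i^2 .
\]
Lemma~\ref{lem:design}(a), with $\psi$ increasing to $1$, gives $\liminf u_i\ge C_f$. We prove a matching upper bound on logarithmic average.

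\paragraph{Where Straddle samples.}
Consider the flow line through a maximizer of $\sigma_i$ on $\Gamma$. It contains a point with $\mu_i=t$ at negligible distance from $\Gamma$. By Lemma~\ref{lem:explore}(a), the value of $\sigma_i$ there is $(1+o(1))\max_\Gamma\sigma_i$. The Straddle query scores at least as much as this point. It follows that
\[
\sigma_i^2(z_{i+1})\ge(1-o(1))\,u_is_i^2,\qquad|\mu_i(z_{i+1})-t|\le1.96\,\sigma_i(z_{i+1}).
\]
In particular, $z_{i+1}$ is at negligible distance from $\Gamma$.

\paragraph{Counting dimensions on $\Gamma$.}
Fix a small $\eta>0$. We claim that there is a space $\mathcal V_n$ of functions on $\Gamma$, of dimension at most $(1+O(\eta))C_fD^{d-1}$, with the following property. Every $p$ of degree at most $(1+\eta)D$ with $\|p\|_\infty\le1$ is at negligible uniform distance from $\mathcal V_n$ on $\Gamma$.

Cover $\Gt_+$ by finitely many graphs $\Upsilon(\mathcal U)$ over small cubes $\mathcal U\subset T_\vartheta$, with $\sum b(\vartheta)\operatorname{vol}(\mathcal U)\le(1+\eta)C_f$. On each graph, $p$ is a combination of $O(D^d)$ exponentials $\exp(\mathrm i\langle m,\Upsilon(u)\rangle)$ with bounded coefficients. If the cubes are small enough, the gradients of the phases lie in $(1+2\eta)D\mathcal B_\vartheta$.

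Multiply by a fixed smooth cutoff that equals $1$ on $\mathcal U$ and is supported in the concentric cube $(1+\eta)\mathcal U$. Expand the product in a Fourier series on the larger cube. Repeated integration by parts shows that the frequencies outside $(1+3\eta)D\mathcal B_\vartheta$ have a negligible total contribution. The number of remaining frequencies is at most $(1+O(\eta))D^{d-1}b(\vartheta)\operatorname{vol}(\mathcal U)$. Assigning each point of $\Gamma$ to one graph and taking the direct sum proves the claim.

\paragraph{Information in a window.}
Fix $R\ge1$ and let $n_0=\lfloor n/(\log n)^R\rfloor$. Let $\mathcal J$ be the set of $i\in[n_0,n)$ for which round $i+1$ is a Straddle round. Define
\[
E:(\Hs,Q_{n_0})\to\mathbb R^{\mathcal J},\qquad Eg=\big(g(z_{i+1})/\tau\big)_{i\in\mathcal J}.
\]
Omitting the variance rounds of the window can only increase variances. By the chain rule for determinants,
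\[
\sum_{i\in\mathcal J}\log\big(1+\sigma_i^2(z_{i+1})/\tau^2\big)\le\log\det(I+EE^*).
\]
We bound the singular values of $E$ in three ranges.
\begin{itemize}
\item All squared singular values are at most $(n/n_0)(\log n)^C$, with $C$ independent of $R$. This follows from Lemma~\ref{lem:explore}(a).
\item All but $\dim\mathcal V_n$ of the singular values are negligible. Indeed, if $Q_{n_0}(g)\le1$ then $\|g\|_{C^1}=\Ot(n^{-1/2})$. Move each query to a nearest point of $\Gamma$, apply Lemma~\ref{lem:poly}(a) with $\kappa=1+\eta$, and then apply the claim. This places $Eg$ at negligible distance from a fixed subspace of dimension at most $\dim\mathcal V_n$.
\item All but $O(D^d)$ of the singular values are at most $n^{-3/2+o(1)}$. This follows from Lemma~\ref{lem:poly}(a) with $\kappa=4$.
\end{itemize}
Hence $\log\det(I+EE^*)\le(1+O(1/R))\dim\mathcal V_n\log(n/n_0)+o(1)$. Since $D_i\sim D_n$ in the window,
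\[
\sum_{i\in\mathcal J}\frac{u_i}{i}\le\big(1+O(\eta+1/R)+o(1)\big)\,C_f\log\frac n{n_0}.
\]
The variance rounds have density zero, so they contribute $o(\log(n/n_0))$ to $\sum1/i$ over the window.

Tile $[1,n]$ by such windows, and recall that $\liminf u_i\ge C_f$. Since $\eta$ and $R$ are arbitrary, each set $\{i\mid u_i>C_f+1/k\}$ has logarithmic density zero. By a diagonal argument, $u_i\to C_f$ along a set of logarithmic density one.

Along this set, the function $s_i^2\sigma_i^{-2}-1/u_i$ is nonnegative on $\Gamma$. For $0\le\psi\le1$ as in Lemma~\ref{lem:design}(a), its integral against $\psi c\,\omega$ is at most $1-C_f^{-1}\int\psi c\,d\omega+o(1)$. Letting $\psi$ increase to $1$ shows that $\sigma_i/s_i\to\sqrt{C_f}$ in $\omega$-measure. These functions are bounded by $\sqrt{u_i}$, so $W_i/s_i\to B$.

(b) By (a) and Lemma~\ref{lem:gain}(b), the logarithmic averages of $R_i/s_i$ almost surely have lower limit at least $\phi(\beta)B$. Fatou's lemma gives $\limsup\E R_n/s_n\ge\phi(\beta)\E B$.

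With positive probability, $f-t$ has opposite signs at two adjacent vertices, and then $\Gamma$ meets the boundary of the cube. Near such a point the numerator in Eqn.~(\ref{eq:c}) stays away from zero, by regularity, while the denominator tends to zero. So $c$ is not constant, and $\E B>\E A^{3/2}$. Theorem~\ref{thm:bayes} gives the result. \qed

\subsection*{Proof of Theorem \ref{thm:const}}

We begin with the estimate behind \cite[Lemma 5]{ZZK}. In Eqn.~(\ref{eq:update}) we have $|e|\le\sk\sigma_n(z)/\tau$ and $\sigma_n-\sigma_+\le\sk\sigma_n^2(z)/\tau^2$. A point with $\mu_n-\beta\sigma_n\le t-\epsilon$ becomes certified only if $Ze+\beta(\sigma_n-\sigma_+)>\epsilon$. So there is a constant $\sigma_*>0$ such that, whenever $\sigma_n(z)\le\sigma_*$, the first argument of Eqn.~(\ref{eq:rmile}) is at most
\[
2^{d+1}\Phi\Big(-\frac{\epsilon\tau}{2\sk\sigma_n(z)}\Big)<\gamma\sigma_n(z).
\]
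Every query therefore has standard deviation above $\sigma_*$ or maximizes the variance. By Eqn.~(\ref{eq:info}), there is a deterministic time $T$ with $\max\sigma_T\le\sigma_*$. From then on the acquisition function is $\gamma\sigma_n$. The policy is thus eventually explored, and all of its queries are determined by the first $T$ observations.

Given those observations, each $f(x)$ is Gaussian with variance at least $(\sk^{-2}+T/\tau^2)^{-1}$. Hence, for all $v>0$ and all $n$,
\[
\E\,\xi_n(\{|f-t|\le v\})\le Cvn+T .
\]
Condition on a regular $f$ with $\Gamma\ne\emptyset$, and fix a compact part of $\Gamma$ of positive measure inside the open cube. Apply Eqn.~(\ref{eq:holder}) with $0\le\psi\le1$ equal to $1$ on this part and supported in $\{|f-t|\le v\}$. Since $v$ is arbitrary, the last display shows that $W_n/s_n\to\infty$ in probability on $\{\Gamma\ne\emptyset\}$.

This event has positive probability, so $\E[W_n\mathbf 1_{\mathcal G_n}]/s_n\to\infty$. Eqn.~(\ref{eq:exp}) and Theorem~\ref{thm:bayes} complete the proof. \qed

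\end{document}
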